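# Unraveling Littlestone Dimension: Online Strategic Classification with Cost-Minimizing Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Strategic Littlestone Dimension of Ahmadi, Yang and Zhang gives the optimal deterministic mistake bound against agents who may move to any accepted point within reach, even if they are accepted where they stand. We ask what replaces it when accepted agents stay put or, more generally, when agents take the cheapest route to acceptance. We define the *Unraveling Littlestone Dimension*, whose trees carry a well-ordered list of points at each node. It equals the optimal mistake bound for every response rule satisfying Chernoff's axiom of rational choice, even when the graph and the costs are unknown. We then prove that no first-order dimension can do this job. If accepted agents stay put, the graphs on which a fixed class of singletons is learnable form a complete analytic set. For semilinear instances, it is undecidable whether the optimal bound is at most one or infinite. Nevertheless, finite instances admit a polynomial-time learner that makes at most $(\mathcal M+1)\ln|\mathcal H|$ mistakes when the optimum is $\mathcal M$, and this factor is best possible unless $\mathsf P=\mathsf{NP}$. In the agnostic setting, the same learner attains the instance-optimal coefficient of $\mathsf{OPT}$.

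## 1 Introduction

In strategic classification, a decision maker publishes a classifier and agents alter their features in order to be accepted (Hardt et al., 2016). Altering features takes effort. A loan applicant who already qualifies has no reason to open another credit card, and one who does not qualify will look for the cheapest fix.

In online environments, the decision maker learns from a sequence of such agents and sees only their altered features. Ahmadi, Yang and Zhang (2024), henceforth AYZ, determined the optimal deterministic mistake bound for every hypothesis class $\mathcal H$ and manipulation graph $G$. It is their Strategic Littlestone Dimension $\mathsf{SLdim}(\mathcal H,G)$. Their agents are indifferent to effort, so the adversary may send an agent to any accepted point within reach. In contrast, accepted agents do not move in the models of Ahmadi, Blum and Yang (2023), Cohen et al. (2024) and Hutton et al. (2026). AYZ point out this difference in a footnote and observe that most earlier algorithms work under either convention.

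Indeed, the convention never affects whether an agent is classified correctly. It only affects where a mistake is seen. This suggests a question:

> *Does the Strategic Littlestone Dimension, or some variant of it, still characterize learnability when agents avoid needless effort?*

To see what could change, suppose that the learner must accept a point $v$ that is reachable from $x_1,x_2,\dots$, where $x_i$ is unqualified only under hypothesis $i$. Indifferent agents can all appear at $v$, so a false positive there teaches nothing. If accepted agents stay put, the learner can accept every $x_i$ as well, and a false positive at $x_i$ names the target. But other agents may now pool at $x_i$. The learner must then accept those too, and so on. Conversely, rejecting one point sends its occupants elsewhere, which may force further rejections. We call this cascade *unraveling*, and we show that it governs learnability.

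### 1.1 Our Results and Techniques

**An instance-optimal mistake bound for rational agents.** We allow any response rule under which a chosen destination remains a possible choice when other options are removed. For every such rule, the optimal deterministic mistake bound equals the Unraveling Littlestone Dimension (Theorem 3.3). The optimal algorithm starts from the all-positive classifier and deletes unsafe points until it reaches a greatest fixed point. The new dimension can be at most $1$ while $\mathsf{SLdim}=\infty$. With bounded in-degree the two are finite together, but the gap can be exponential.

**Impossibility of first-order dimensions.** For each $d$, the statement "$\mathsf{SLdim}\ge d$" is a first-order sentence about points, edges and hypotheses, as it is for the VC and Littlestone dimensions. Once accepted agents stay put, no dimension of this kind characterizes learnability, even qualitatively (Theorem 4.1). This already happens for undirected graphs and classes of singletons. Our main reduction turns a tree into a manipulation graph. Two mistakes suffice if the tree has an infinite branch, and no finite number suffices otherwise.

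**An efficient learner and the optimal agnostic coefficient.** On finite instances, greedy unraveling finds, among all $2^{|\mathcal X|}$ classifiers, one whose least informative mistake eliminates the most weight. This yields a polynomial-time learner that is optimal on every instance up to a logarithmic factor, which is tight unless $\mathsf P=\mathsf{NP}$. In the agnostic setting, it replaces the out-degree factor in earlier bounds by the exact optimal coefficient for the instance (Theorems 5.1 and 5.2). To our knowledge, these guarantees are new even in the model of AYZ.

**Learning with unknown graphs and costs.** The characterization remains exact when the graph and the response rule are only known to belong to a family (Theorem 6.1). For unknown graphs, AYZ give an upper bound that is nearly tight on particular instances.

### 1.2 Further Related Work

Manipulation graphs are due to Zhang and Conitzer (2021). For out-degree $\Delta^+$, Ahmadi, Blum and Yang (2023) obtain $O(\Delta^+(\mathsf{OPT}+\ln|\mathcal H|))$ mistakes. Cohen et al. (2024) obtain $O(\Delta^+\log\Delta^+\cdot\mathsf{Ldim}(\mathcal H))$ in the realizable case. Hutton et al. (2026) study randomized learners, and the outer layer of our construction in Appendix B is adapted from their lower-bound graph. Shao, Xie and Yang (2025) vary tie-breaking in the opposite direction by letting even rejected agents move, and they determine the worst-case price up to logarithmic factors. None of these bounds is instance-optimal. Ashkezari and Ben-David (2026) give instance-optimal dimensions for *improving* agents with costs. Their learner sees the original features first, so the pooling described above does not arise.

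Ben-David et al. (2019) showed that some learning problems have no dimension of finite character. Related impossibility results are due to Hanneke and Yang (2023) and Hanneke et al. (2026). Caro (2021) proves undecidability of learnability for classes described by Turing machines. Our undecidable instances are semilinear, so every first-order statement about them is decidable. Well-founded trees and their ranks also appear in universal learning (Bousquet et al., 2021), where an infinite tree obstructs learning. In our reduction, an infinite branch enables it.

Several of our tools are classical. The axiom on response rules is due to Chernoff (1954). The greedy deletion argument follows the one for graph degeneracy (Matula and Beck, 1983). The weight updates are those of Littlestone and Warmuth (1994), and measuring a query by its least informative counterexample goes back to Angluin (1990). We borrow the word "unraveling" from the economics of disclosure (Milgrom, 1981).

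## 2 Model and Preliminaries

### 2.1 Strategic Classification

Let $G$ be a directed graph on a nonempty feature space $\mathcal X$. We write $N^+[x]$ and $N^-[x]$ for the out- and in-neighborhoods of $x$, both including $x$, and $N[x]$ when $G$ is undirected. The maximum out- and in-degrees are $\Delta^+$ and $\Delta^-$. We identify a classifier with the set of points it accepts. The *effective label* $\tilde h(x)$ is $+1$ if $h\cap N^+[x]\neq\emptyset$, and $-1$ otherwise.

**Response rules.** A response rule $C$ assigns to each point $x$ and classifier $P$ a set $C(x,P)\subseteq P\cap N^+[x]$, which is nonempty whenever $P\cap N^+[x]$ is. An agent at $x$ reports an adversarially chosen element of $C(x,P)$, or reports $x$ if this set is empty.

**Definition 2.1 (Hereditary rule).** A rule $C$ is *hereditary* if $v\in Q\subseteq P$ and $v\in C(x,P)$ imply $v\in C(x,Q)$.

All rules in this paper are hereditary. The main examples are the following.

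- *Indifferent:* $C(x,P)=P\cap N^+[x]$. This is the rule of AYZ.
- *Lazy:* $C(x,P)=\{x\}$ if $x\in P$, and $C(x,P)=P\cap N^+[x]$ otherwise.
- *Priority:* the agent stays if accepted, and otherwise takes the first accepted neighbor in a fixed well-order.
- *Cost-minimizing:* $C(x,P)$ is the set of minimizers of a cost $c(x,\cdot)\ge0$ on $P\cap N^+[x]$. If minimizers need not exist, take the points within a fixed $\varepsilon>0$ of the infimum.

**Online learning.** The learner knows $G$, $C$ and a nonempty class $\mathcal H$. In round $t$, it commits to an arbitrary classifier $P_t$, and the adversary picks an agent $(x_t,y_t)$, who reports $v_t$. The learner sees only $(v_t,y_t)$. It errs if $v_t\in P_t$ and $y_t=-1$, or if $v_t\notin P_t$ and $y_t=+1$. Let
$$\mathsf{OPT}=\min_{h\in\mathcal H}|\{t:\tilde h(x_t)\ne y_t\}|.$$
A sequence is *realizable* if $\mathsf{OPT}=0$. All learners are deterministic. We write $\mathcal M(\mathcal H,G,C)$ for the optimal worst-case number of mistakes on realizable sequences, and call the instance *learnable* if this is finite. We drop arguments that are clear from context.

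The hypotheses that can explain a mistake of $P$ observed at $v$ form the set
$$
K_P(v)=\begin{cases}
\{h\in\mathcal H:\ \exists x\text{ with }v\in C(x,P)\text{ and }\tilde h(x)=-1\}, & v\in P,\\[2pt]
\{h\in\mathcal H:\ N^+[v]\cap P=\emptyset\text{ and }\tilde h(v)=+1\}, & v\notin P.
\end{cases}
$$

**Lemma 2.2 (Monotonicity).** *Let $Q\subseteq P$. If $v\in Q$ or $v\notin P$, then $K_P(v)\subseteq K_Q(v)$.*

*Proof.* The first case is heredity. In the second, a neighborhood that avoids $P$ also avoids $Q$. ∎

The next lemma is the reverse-engineering step of AYZ.

**Lemma 2.3 (Replay).** *Simulate a learner for $T$ rounds, telling it in round $t$ that its classifier $P_t$ erred at $v_t$. If $\bigcap_{t\le T}K_{P_t}(v_t)\neq\emptyset$, then the learner makes $T$ mistakes on some realizable sequence.*

*Proof.* Fix $h$ in the intersection. In round $t$, send an agent that witnesses $h\in K_{P_t}(v_t)$ and let it report $v_t$. The learner is deterministic, so it repeats the simulated run. ∎

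### 2.2 Strategic Littlestone Dimension

In a Strategic Littlestone tree, an internal node labeled $x$ has an edge $(x,+1)$ and an edge $(v,-1)$ for each $v\in N^+[x]$. A hypothesis $h$ is consistent with $(x,+1)$ if $\tilde h(x)=+1$. It is consistent with $(v,-1)$ if $\tilde h(x')=-1$ for some $x'\in N^-[v]$. The dimension $\mathsf{SLdim}(\mathcal H,G)$ is the supremum of the depths of trees in which every root-to-leaf path has a consistent hypothesis.

**Proposition 2.4 (AYZ).** *Under the indifferent rule, $\mathcal M=\mathsf{SLdim}(\mathcal H,G)$.*

For fixed $d$, the statement "$\mathsf{SLdim}\ge d$" is *first-order*: it can be written using the edge relation, the relation $x\in h$, and quantifiers over $\mathcal X$ and $\mathcal H$. To see this, let $\varphi_0(o)$ say that some hypothesis is consistent with the finite list of observations $o$, and put
$$\varphi_{d+1}(o)=\exists x\,\big[\varphi_d(o,(x,+1))\wedge\forall v\in N^+[x]\ \varphi_d(o,(v,-1))\big].$$
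The required sentence is $\varphi_d$ applied to the empty list.

## 3 The Unraveling Littlestone Dimension

Under the indifferent rule, the information in a false positive at $v$ does not depend on the rest of the classifier. This is why the algorithm of AYZ can label each point separately. Under other rules, $K_P(v)$ can depend on all of $P$, and a direct description of the game needs a branch for every subset of $\mathcal X$.

We show that the adversary only needs a *list*. It attacks the first listed point that the learner accepts, using the fact that all earlier points were rejected. For a well-ordered set $L\subseteq\mathcal X$ and $v\in L$, let $L_{<v}$ be the set of points listed before $v$.

**Definition 3.1 (Shattered Unraveling Tree).** An unraveling tree of depth $d$ shattered by $\mathcal F\subseteq\mathcal H$ is a rooted tree with all leaves at depth $d$ such that:

- (Structure) Each internal node is labeled by a well-ordered set $L\subseteq\mathcal X$ and a point $x\in L$. For each $v\in L$, it has a false positive edge carrying the set $K_{\mathcal X\setminus L_{<v}}(v)$. It also has one false negative edge carrying the set $K_{\mathcal X\setminus L}(x)$.
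- (Consistency) For each root-to-leaf path, some $h\in\mathcal F$ belongs to all the sets carried by its edges.

**Definition 3.2 (Unraveling Littlestone Dimension).** $\mathsf{ULdim}(\mathcal F,G,C)$ is the supremum of the depths of unraveling trees shattered by $\mathcal F$. We set $\mathsf{ULdim}(\emptyset)=-1$.

**Theorem 3.3 (Optimal mistake bound).** *For every class $\mathcal H$, graph $G$ and hereditary rule $C$,*
$$\mathcal M(\mathcal H,G,C)=\mathsf{ULdim}(\mathcal H,G,C).$$

We state the two directions separately and prove them in Appendix A.

**Theorem 3.4 (Lower bound part of Theorem 3.3).** *If $\mathcal H$ shatters an unraveling tree of depth $d$, then every learner makes $d$ mistakes on some realizable sequence.*

*Proof sketch.* At a node $(L,x)$, announce a false positive at the first accepted point of $L$. If there is none, announce a false negative at $x$. By monotonicity, every hypothesis on the corresponding edge explains the announcement. ∎

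For the upper bound, the learner tries to build the adversary's list. When the list cannot be extended, the points left over form an optimal classifier.

> **Algorithm 1: The Unraveling Standard Optimal Algorithm ($\mathsf{USOA}$).**
> Initialize $\mathcal F\gets\mathcal H$. In each round $t$:
> 1. Call $v\in P$ *unsafe in $P$* if $\mathsf{ULdim}(\mathcal F\cap K_P(v))=\mathsf{ULdim}(\mathcal F)$.
> 2. Start from $P=\mathcal X$. While $P$ has an unsafe point, delete one, taking intersections at limit stages. Commit to the resulting set $P_t$.
> 3. If a mistake is observed at $v_t$, set $\mathcal F\gets\mathcal F\cap K_{P_t}(v_t)$.

**Theorem 3.5 (Upper bound part of Theorem 3.3).** *If $\mathsf{ULdim}(\mathcal H)<\infty$, then $\mathsf{USOA}$ makes at most $\mathsf{ULdim}(\mathcal H)$ mistakes on every realizable sequence. Moreover, $P_t$ contains every classifier that has no unsafe point.*

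In particular, the order of deletion is irrelevant. Among all classifiers whose mistakes are guaranteed to reduce the dimension, $\mathsf{USOA}$ uses the most lenient one.

We now compare the two dimensions. The proof is in Appendix A.3.

**Proposition 3.6 (Comparison with previous results).**

1. *For every hereditary rule with $\mathsf{ULdim}=m<\infty$, we have $m\le\mathsf{SLdim}\le\sum_{j=1}^m(\Delta^-+1)^j$.*
2. *For all $q\ge2$ and $m\ge1$, there is an instance with the lazy rule, $\Delta^-=q+1$, $\mathsf{ULdim}\le m$ and $\mathsf{SLdim}\ge q^m-1$.*
3. *There is an undirected instance with the lazy rule, $\mathsf{ULdim}\le1$ and $\mathsf{SLdim}=\infty$.*

## 4 Impossibility of First-Order Dimensions

Definition 3.1 quantifies over lists, so one might hope that a better definition would quantify only over points and hypotheses. We rule this out in three regimes.

A *class of singletons* is a class in which each hypothesis accepts exactly one point. An instance is *semilinear* if $\mathcal H=\{h_i:i\in\mathbb R\}$ and if the feature space, the edge relation and the relation $x\in h_i$ are given by finite Boolean combinations of rational linear inequalities.

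**Theorem 4.1.** *The following hold for the lazy rule, undirected graphs and classes of singletons.*

1. *(Countable instances.) There are a countable $\mathcal X$ and a fixed $\mathcal H$ such that $\{G:\mathcal M<\infty\}$ is a complete analytic subset of the space of graphs on $\mathcal X$, with the product topology. No Borel set contains every $G$ with $\mathcal M\le2$ and no $G$ with $\mathcal M=\infty$.*
2. *(Semilinear instances.) No algorithm distinguishes semilinear instances in $\mathbb R^4$ with $\mathcal M\le1$ from those with $\mathcal M=\infty$.*
3. *(Finite instances.) For any fixed $n\ge3$, no family of polynomial-size constant-depth circuits distinguishes instances with $|\mathcal H|=n$ and $\mathcal M\le1$ from those with $|\mathcal H|=n$ and $\mathcal M\ge n-1$.*

A first-order sentence defines a Borel set of countable instances. It is decidable on semilinear instances (Tarski, 1951), and it has polynomial-size constant-depth circuits on finite instances. So by Section 2.2, *all three parts are false under the indifferent rule*. Since a countable union of Borel sets is Borel, the first part also gives the following.

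**Corollary 4.2.** *Let $\dim$ map pairs $(\mathcal H,G)$ to $\mathbb N\cup\{\infty\}$. Suppose that each statement "$\dim\ge d$" is first-order, or merely Borel on countable instances. Then finiteness of $\dim$ does not characterize learnability under the lazy rule.*

*Proof sketch of Theorem 4.1.* We color the points so that color $i$ is unqualified exactly under hypothesis $i$. For the first part, we embed an infinitely branching tree in which the children of each node carry all colors. The learner is forced to accept the root, and it is forbidden to accept anything outside a prescribed subtree. A false positive at a node narrows the target down to finitely many candidates only if all but finitely many of the node's children are accepted. If the subtree is well-founded, rejection unravels from its leaves up to the root. If it contains all sequences that dominate an infinite branch, the learner can accept exactly those. The other two parts encode graph connectivity in a similar way. Appendix B has the details. ∎

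The lists in Definition 3.1 cannot be kept short either.

**Proposition 4.3.** *For every countable ordinal $\alpha$, there is a countable instance with the lazy rule and $\mathsf{ULdim}=\infty$ in which every shattered tree of depth at least $3$ has a root list of order type greater than $\alpha$.*

**Remark 4.4 (Costs without ties).** The inseparability statements in parts 1 and 3 do not depend on adversarial tie-breaking. They also hold for agents who minimize a known metric cost and always have a unique best response. See Appendix B.1.

## 5 Efficient Learning and the Agnostic Setting

In this section, $\mathcal X$ and $\mathcal H$ are finite and given explicitly, and $C$ can be evaluated in polynomial time. For a distribution $\mu$ on $\mathcal H$, define
$$g(\mu)=\max_{P\subseteq\mathcal X}\ \min_{v\in\mathcal X}\ \mu\big(\mathcal H\setminus K_P(v)\big),\qquad \rho=\frac1{\min_\mu g(\mu)}.$$
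Thus $g(\mu)$ is the mass that the learner can be sure to eliminate with its next mistake. The function $g$ is continuous. Also $g\ge1/|\mathcal H|$, because $h\notin K_h(v)$ for all $h$ and $v$. Hence $\rho$ is well defined. The following algorithm does not need to know it.

> **Algorithm 2: Unraveling Weighted Majority**, with rational parameter $\eta\in(0,1]$.
> Give each hypothesis weight $1$. In each round $t$, with $\mu$ the normalized weights:
> 1. Let $Q_0=\mathcal X$. For $j<|\mathcal X|$, obtain $Q_{j+1}$ by deleting a point $v\in Q_j$ that maximizes $\mu(K_{Q_j}(v))$.
> 2. Commit to a set $P_t\in\{Q_0,\dots,Q_{|\mathcal X|}\}$ that minimizes $\max_{v\in\mathcal X}\mu(K_{P_t}(v))$.
> 3. If a mistake is observed at $v_t$, multiply the weight of each $h\notin K_{P_t}(v_t)$ by $1-\eta$.

**Theorem 5.1.** *We have $\rho\le\min\{\mathsf{ULdim}+1,\ \Delta^++2\}$. Algorithm 2 runs in polynomial time per round. With $\eta=1$, it makes at most $\rho\ln|\mathcal H|$ mistakes on realizable sequences. With $\eta\le1/2$, its number of mistakes on any sequence is at most*
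$$\rho\Big((1+\eta)\,\mathsf{OPT}+\frac{\ln|\mathcal H|}{\eta}\Big).$$

Both the coefficient of $\mathsf{OPT}$ and the logarithmic factor are tight.

**Theorem 5.2.**

1. *For every instance, learner and $T$, some sequence forces $T$ mistakes while $\mathsf{OPT}\le T/\rho$.*
2. *Fix $\varepsilon\in(0,1)$ and either the indifferent or the lazy rule. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time learner has realizable mistake bound at most $(1-\varepsilon)(\mathcal M+1)\ln|\mathcal H|$ on every instance.*

*Proof sketch.* By monotonicity, greedy deletion reaches an optimal classifier before it removes any point of one. So the algorithm attains $g(\mu)$ exactly, and the usual potential argument applies. The agnostic lower bound plays against the worst $\mu$, and the computational lower bound encodes set cover. Both theorems are proved in Appendix C. ∎

## 6 Unknown Manipulation Graph and Costs

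Now suppose that the learner only knows a nonempty family $\mathcal W$ of *worlds* $w=(h,G,C)$ on $\mathcal X$, each with a hereditary rule. A round *agrees* with $w$ if $y_t$ is the effective label of $x_t$ in $w$ and $v_t$ is a legal report for $x_t$ in $w$. Let $\mathsf{OPT}$ be the minimum, over all worlds, of the number of rounds that disagree.

Let $K_P(v)$ be the set of worlds that satisfy the condition in Section 2.1, where each world uses its own hypothesis, graph and rule. This defines $\mathsf{ULdim}(\mathcal W)$, $\rho$ and both algorithms.

**Theorem 6.1.** *The optimal realizable mistake bound for $\mathcal W$ is $\mathsf{ULdim}(\mathcal W)$. If $\mathcal X$ and $\mathcal W$ are finite, then Theorem 5.1 holds with $\mathcal W$ in place of $\mathcal H$, where $\Delta^+$ is the out-degree of the union of the graphs.*

*Proof.* Lemma 2.2 holds separately in each world. Lemma 2.3 holds because all witnesses are chosen in a single world of the intersection. If the learner errs in a round that agrees with $w$, then $w\in K_{P_t}(v_t)$. Appendices A.1, A.2 and C.1 use only these three facts, except for the degree bound. That argument holds as written when $N^+$ refers to the union graph. ∎

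**Remark 6.2.** The unknown-graph setting of AYZ is the case $\mathcal W=\mathcal H\times\mathcal G$ with the indifferent rule. Our $\mathsf{OPT}$ is then at most their $\mathsf{OPT}_{\mathcal H}+\mathsf{OPT}_{\mathcal G}$. Their agnostic bounds allow infinite $\mathcal H$, whereas ours require finite instances.

## 7 Discussion and Future Research

**Infinite classes in the agnostic setting.** It would be interesting to replace $\ln|\mathcal H|$ in Theorem 5.1 by a function of $\mathsf{ULdim}$ while keeping the optimal coefficient of $\mathsf{OPT}$. The expert construction of AYZ guesses the origin of each agent, and so it introduces a dependence on the in-degree.

**Randomized learners.** Our lower bounds choose each agent after seeing the classifier, so they apply only to deterministic learners. A randomized learner can expose a pooling agent by accepting its origin only some of the time. We do not know whether Corollary 4.2 has a randomized analogue.

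## References

- S. Ahmadi, A. Blum, K. Yang. Fundamental bounds on online strategic classification. EC 2023. arXiv:2302.12355.
- S. Ahmadi, K. Yang, H. Zhang. Strategic Littlestone dimension: Improved bounds on online strategic classification. arXiv:2407.11619, 2024.
- D. Angluin. Negative results for equivalence queries. *Machine Learning*, 1990.
- S. Ashkezari, S. Ben-David. Online learning with improving agents: Multiclass, budgeted agents and bandit learners. arXiv:2602.17103, 2026.
- S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 2019.
- O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. STOC 2021.
- M. Caro. From undecidability of non-triviality and finiteness to undecidability of learnability. arXiv:2106.01382, 2021.
- H. Chernoff. Rational selection of decision functions. *Econometrica*, 1954.
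- L. Cohen, Y. Mansour, S. Moran, H. Shao. Learnability gaps of strategic classification. COLT 2024. arXiv:2402.19303.
- I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014.
- M. Furst, J. Saxe, M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 1984.
- S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.
- S. Hanneke, L. Yang. Bandit learnability can be undecidable. COLT 2023.
- M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. ITCS 2016.
- C. Hutton, A. Melrod, H. Shao. On randomized algorithms in online strategic classification. arXiv:2602.06257, 2026.
- A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.
- D. Matula, L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *JACM*, 1983.
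- P. Milgrom. Good news and bad news: Representation theorems and applications. *Bell Journal of Economics*, 1981.
- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- H. Shao, S. Xie, K. Yang. Should decision-makers reveal classifiers in online strategic classification? arXiv:2506.01936, 2025.
- A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.
- H. Zhang, V. Conitzer. Incentive-aware PAC learning. AAAI 2021.

## A Supplementary Materials for Section 3

### A.1 Proof of Theorem 3.4

We simulate the learner while walking down the shattered tree. Suppose that the current node is $(L,x)$ and the learner outputs $P$.

**Case 1: False positives.** If $P\cap L\ne\emptyset$, let $v$ be its first element. Then $v\in P\subseteq\mathcal X\setminus L_{<v}$, so Lemma 2.2 gives $K_{\mathcal X\setminus L_{<v}}(v)\subseteq K_P(v)$. Announce a mistake at $v$ and follow the false positive edge of $v$.

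**Case 2: False negatives.** Otherwise $P\subseteq\mathcal X\setminus L$. Since $x\in L$, Lemma 2.2 gives $K_{\mathcal X\setminus L}(x)\subseteq K_P(x)$. Announce a mistake at $x$ and follow the false negative edge.

After $d$ rounds, consistency supplies a hypothesis that belongs to the sets on all traversed edges. It therefore belongs to every $K_{P_t}(v_t)$, and Lemma 2.3 applies. ∎

### A.2 Proof of Theorem 3.5

The target always belongs to $\mathcal F$, so $d=\mathsf{ULdim}(\mathcal F)\ge0$ in every round. It is therefore enough to show that $\mathsf{ULdim}(\mathcal F\cap K_{P_t}(v))<d$ for every $v\in\mathcal X$.

**False positives.** Each deletion removes a new point, so the process stops at some ordinal. At that stage, no point of $P_t$ is unsafe. This is the claim for $v\in P_t$.

**False negatives.** Let $L=\mathcal X\setminus P_t$, well-ordered by time of deletion. When $v\in L$ was deleted, the current set was $\mathcal X\setminus L_{<v}$ and $v$ was unsafe in it. Hence $\mathcal F\cap K_{\mathcal X\setminus L_{<v}}(v)$ shatters a tree $\mathcal T_v$ of depth $d$.

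Suppose that, for some $x\in L$, the class $\mathcal F\cap K_{P_t}(x)$ also shatters a tree $\mathcal T$ of depth $d$. Create a root $(L,x)$. Attach $\mathcal T_v$ to the false positive edge of each $v$, and attach $\mathcal T$ to the false negative edge. Each subtree is shattered by members of $\mathcal F$ that lie in the set carried by the edge above it. So $\mathcal F$ shatters a tree of depth $d+1$, a contradiction.

**Maximality.** Let $Q$ have no unsafe point. If $Q\subseteq P$ and $v\in Q$, then $K_P(v)\subseteq K_Q(v)$, so $v$ is not unsafe in $P$. Thus deletions preserve the inclusion $Q\subseteq P$. Intersections preserve it as well, and hence $Q\subseteq P_t$. ∎

### A.3 Proof of Proposition 3.6

**Part 1.** Every report allowed by $C$ is allowed by the indifferent rule, which gives the first inequality.

For the second, put $\delta=\Delta^-+1$ and $s_m=\sum_{j=0}^m\delta^j$. We show by induction on $m$ that a nonempty $\mathcal F$ with $\mathsf{ULdim}(\mathcal F,G,C)\le m$ can be learned against indifferent agents with at most $s_m-1$ mistakes. All sets $K_P$ below refer to $C$.

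By Appendix A.2, there is a classifier $P$ such that every class $\mathcal F\cap K_P(u)$ has dimension at most $m-1$. Play $P$ until the first mistake, observed at $v$.

- If it is a false negative, the target lies in $K_P(v)$.
- If it is a false positive, some $x\in N^-[v]$ is negative under the target. For each $x\in N^-[v]$, fix $u_x\in C(x,P)$, which exists because $v\in P$. The target lies in one of the sets $K_P(u_x)$.

In either case, the target lies in one of at most $\delta$ known classes of dimension at most $m-1$. If $m=0$, these classes are empty, so no mistake occurs. Otherwise, run their learners in turn, abandoning each at its $s_{m-1}$-th mistake. The learner of a class containing the target is never abandoned. The total is at most $1+(\delta s_{m-1}-1)=s_m-1$.

**Part 2.** Let $\sigma$ range over words on $[q]$ of length at most $m$, and let $\sqsubseteq$ be the prefix order. The points are $r$, $z$, all $v_\sigma$, the $o_\sigma$ with $|\sigma|<m$, and the $x_\sigma$ with $|\sigma|\ge1$. The edges are
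$$z\to r,\qquad r\to v_\sigma,\qquad v_\sigma\to o_\sigma,\qquad x_{\sigma a}\to v_\sigma\quad(a\in[q]),$$
so $\Delta^-=q+1$. For any word $\tau$ of length at most $m$, put
$$h_\tau=\{v_\tau\}\cup\{o_\sigma:\sigma\sqsubseteq\tau\}\cup\{x_\sigma:\sigma\not\sqsubseteq\tau\},$$
and let $\mathcal H=\{h_\pi:|\pi|=m\}$. Under any $h_\tau$, the point $z$ is effectively negative and $r$ is effectively positive. The points $v_\sigma$ and $o_\sigma$ are positive exactly when $\sigma\sqsubseteq\tau$, and $x_\sigma$ is negative exactly when $\sigma\sqsubseteq\tau$.

Against lazy agents, play $h_\tau$, where $\tau$ is the longest known prefix of the target $\pi$. Any misclassified agent has an index $\sigma$ with $\sigma\sqsubseteq\pi$ and $\sigma\not\sqsubseteq\tau$. It is either a rejected $v_\sigma$ or $o_\sigma$, or an $x_\sigma\in h_\tau$, so it does not move. Each mistake thus reveals a longer prefix, and there are at most $m$ mistakes.

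Against indifferent agents, consider any classifier $P$.

- If $P$ meets $\{z,r\}$, then $z$ causes a mistake under every hypothesis.
- If $P$ contains $v_\sigma$ with $|\sigma|<m$, then $K_P(v_\sigma)=\mathcal H$, because either $v_\sigma$ or some $x_{\sigma a}$ is negative.
- If $P$ contains $v_\pi$ with $|\pi|=m$, then $K_P(v_\pi)\supseteq\mathcal H\setminus\{h_\pi\}$.
- Otherwise, $K_P(r)=\mathcal H$.

So some mistake always excludes at most one hypothesis, and Lemma 2.3 gives $q^m-1$ mistakes.

**Part 3** is proved at the end of Appendix B.3. ∎

## B Supplementary Materials for Section 4

### B.1 A Common Construction

The construction takes three inputs:

- a set $I$ of *colors*, with $|I|\ge2$;
- a family $\mathcal S$ of proper subsets of $I$;
- a *core*, consisting of an undirected graph $D$ on a set $V$, a coloring $\kappa:V\to I$, an entry vertex $u_0\in V$, and a blocked set $Z\subseteq V$.

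We also allow the empty core, which has no entry vertex.

The feature space consists of $V$, two points $r$ and $z$, a point $a_S$ for each $S\in\mathcal S$, and three points for each color $i$: a *key* $k_i$, a *decoy* $b_i$ and an *exit* $e_i$. Extend the coloring by $\kappa(b_i)=\kappa(e_i)=i$, and give $a_S$ any color outside $S$. The keys, $r$ and $z$ are uncolored. The undirected graph $G$ has the following edges.

1. The keys and $r$ form a clique. A colored point $u$ is adjacent to $k_j$ exactly when $j\ne\kappa(u)$.
2. Every colored point $u$ other than an exit is adjacent to $e_{\kappa(u)}$.
3. The point $z$ is adjacent to $r$, to all decoys, and to all points of $Z$.
4. The point $a_S$ is adjacent to $r$ and to every $b_i$ with $i\notin S$.
5. All edges of $D$ are present, and $r$ is adjacent to $u_0$.

Let $\mathcal H=\{h_i:i\in I\}$ with $h_i=\{k_i\}$, and identify $h_i$ with $i$. By item 1, **the points with effective label $-1$ under $h_i$ are exactly $z$ and the points of color $i$.** Let $E$ be the set of exits.

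**Lemma B.1 (Learner).** *Let $Q\subseteq(V\setminus Z)\cup\{a_S:S\in\mathcal S\}$ contain $u_0$ or some $a_S$, and let $P=Q\cup E$. Under any rule,*
$$K_P(v)=\emptyset\ \ (v\notin P),\qquad K_P(e_i)\subseteq\{i\},\qquad K_P(a_S)\subseteq I\setminus S\ \ (a_S\in Q).$$
*If accepted agents stay put, then in addition, for $v\in Q\cap V$,*
$$K_P(v)\subseteq\{\kappa(v)\}\cup\{\kappa(u):u\notin Q\text{ is a }D\text{-neighbor of }v\}.$$

*Proof.* Every colored point and every key can reach an exit, and $r$ can reach $Q$. The only remaining point is $z$, which is always negative. So there are no false negatives.

Since $N[z]\cap P=\emptyset$, any false positive under $h_i$ is caused by a point of color $i$. All colored points of $N[e_i]$ have color $i$, and all colored points of $N[a_S]$ have colors outside $S$. For $v\in Q\cap V$, the colored points of $N[v]$ are $v$, the exit $e_{\kappa(v)}$, and the $D$-neighbors of $v$. If accepted agents stay put, the $D$-neighbors in $Q$ do not report $v$. ∎

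Fix a well-order of $\mathcal X$ in which the keys come first, then the points $a_S$, then $V$, and then everything else. In the rest of this appendix, "first" and "the priority rule" refer to this order.

Call the core *fragile* if it is empty or has the following property. For every $Q\subseteq V\setminus Z$ containing $u_0$, there is $v\in Q$ such that, for every color $i$, some $u\in V\setminus Q$ of color $i$ has $v$ as its first $D$-neighbor in $Q$.

**Lemma B.2 (Adversary).** *Let the core be fragile, and let the rule be priority, lazy or indifferent. For every $P$, there is a point $v$ such that $I\setminus K_P(v)$ is contained in a singleton or in a member of $\mathcal S$. Consequently, if $I$ cannot be covered by $T$ such sets, then $\mathcal M\ge T$.*

*Proof.* We use only priority reports, which all three rules allow. Apply the first case that holds.

1. *$P$ meets $N[z]$.* Let $v$ be the report of $z$. Then $K_P(v)=I$. In the remaining cases, $P$ avoids $r$, $z$, $Z$ and all decoys.
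2. *$P$ contains a key.* The first point of $P$ is then some $k_j$. Every $b_i$ with $i\ne j$ reports it, so $K_P(k_j)\supseteq I\setminus\{j\}$.
3. *$P$ contains some $a_S$.* Take the first one, which is the first point of $P$. Every $b_i$ with $i\notin S$ reports it, so $K_P(a_S)\supseteq I\setminus S$.
4. *The core is empty or $u_0\notin P$.* Then $N[r]\cap P=\emptyset$, so $K_P(r)=I$.
5. *Otherwise,* apply fragility to $Q=P\cap V$ to obtain $v$. For each color $i$, the corresponding point $u$ is not in $P$. Its accepted neighbors are its $D$-neighbors in $Q$ and possibly an exit, which comes later in the order. So $u$ reports $v$, and $K_P(v)=I$.

The last assertion follows from Lemma 2.3. ∎

Both lemmas apply to the priority rule, so the bounds on $\mathcal M$ in Appendices B.2 and B.3 hold for it too. When $\mathcal X$ is countable, this rule minimizes a metric cost. Choose a strictly increasing map $f:\mathcal X\to(0,1/4)$, give each edge $xy$ length $1/2+f(x)+f(y)$, and use the shortest-path metric. The points within cost $1$ of $x$ are exactly $N[x]$. Staying is free, and the costs of the neighbors increase strictly along the well-order. This justifies Remark 4.4.

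### B.2 Proof of Theorem 4.1, Part 1

A *tree on $\mathbb N$* is a nonempty set $A\subseteq\mathbb N^{<\mathbb N}$ that is closed under prefixes. We use the classical fact that the trees with an infinite branch form a complete analytic set, which in particular is not Borel (Kechris, 1995, Theorem 27.1).

**The reduction.** For sequences of equal length, let $\tau\le\sigma$ denote the coordinatewise order. Given a tree $A$, define the tree
$$A^\uparrow=\{\sigma:\tau\le\sigma\text{ for some }\tau\in A\}.$$
Apply the construction with $I=\mathbb N$ and $\mathcal S=\{\{0,\dots,j\}:j\in\mathbb N\}$. The core has vertex set $V=\mathbb N^{<\mathbb N}$, with each $\sigma$ adjacent to its children $\sigma i$. The entry $u_0$ is the empty sequence. Set $\kappa(u_0)=0$, $\kappa(\sigma i)=i$ and $Z=V\setminus A^\uparrow$.

Call the resulting graph $G_A$. Only the edges at $z$ depend on $A$. Each $\sigma$ dominates finitely many sequences, so the map $A\mapsto G_A$ is continuous.

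**Finite subclasses need at most one mistake.** If the target is known to lie in a finite set, choose $S\in\mathcal S$ containing that set and play $\{a_S\}\cup E$. By Lemma B.1, any mistake occurs at an exit and identifies the target. The learner then plays the target.

**If $A$ has an infinite branch $\beta$, then $\mathcal M\le2$.** Let
$$Q=\{\sigma:\sigma(j)\ge\beta(j)\text{ for all }j<|\sigma|\}.$$
This set is contained in $A^\uparrow$, contains $u_0$, and is closed under prefixes. For $\sigma\in Q$, the only $D$-neighbors outside $Q$ are the finitely many children $\sigma i$ with $i<\beta(|\sigma|)$. By Lemma B.1, the first mistake of $Q\cup E$ confines the target to a finite set. At most one more mistake follows.

**If $A$ has no infinite branch, then $\mathcal M=\infty$.** First, $A^\uparrow$ has no infinite branch. Otherwise, the members of $A$ dominated by prefixes of that branch would form an infinite, finitely branching tree, and König's lemma would give a branch of $A$.

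Hence every nonempty $Q\subseteq A^\uparrow$ contains some $\sigma$ with no proper extension in $Q$. For each $i$, the child $\sigma i$ lies outside $Q$, has color $i$, and has $\sigma$ as its only $D$-neighbor in $Q$. So the core is fragile. Finitely many finite sets cannot cover $\mathbb N$, and Lemma B.2 gives $\mathcal M=\infty$.

A Borel set separating the two cases would pull back to a Borel description of the trees with an infinite branch, which is impossible.

**Learnability is analytic.** We claim that $\mathcal M\le d$ exactly when there is a map $\Pi:\mathcal X^{\le d}\to2^{\mathcal X}$ such that
$$\bigcap_{t=1}^{d+1}K_{\Pi(v_1,\dots,v_{t-1})}(v_t)=\emptyset\qquad\text{for all }v_1,\dots,v_{d+1}\in\mathcal X.$$
A learner with mistake bound $d$ yields such a map by Lemma 2.3. Conversely, playing $\Pi$ on the list of past mistake locations gives at most $d$ mistakes.

Since $\mathcal X$ and $\mathcal H$ are countable, the displayed condition is Borel in $(G,\Pi)$. Projecting onto $G$ and taking the union over $d$ shows that the learnable graphs form an analytic set. The continuous reduction shows that this set is complete. ∎

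### B.3 Proof of Theorem 4.1, Parts 2 and 3

Let $\Gamma$ be an undirected graph with a vertex $s$ and a set of vertices $B$. Apply the construction with $\mathcal S=\emptyset$ and the core
$$V=V(\Gamma)\times I,\qquad\kappa(p,i)=i,\qquad u_0=(s,i_0),\qquad Z=B\times I,$$
where $i_0$ is any color. Join $(p,i)$ to $(p',j)$ in $D$ whenever $pp'$ is an edge of $\Gamma$. We call $\{p\}\times I$ the *fiber* over $p$.

**Lemma B.3.** *Under the lazy or priority rule, $\mathcal M\le1$ if $s$ is not connected to $B$, and $\mathcal M\ge|I|-1$ if it is. For infinite $I$, the latter means $\mathcal M=\infty$.*

*Proof.* In the first case, let $Q$ be the union of the fibers over the component of $s$. It avoids $Z$ and contains all its $D$-neighbors. By Lemma B.1, any mistake of $Q\cup E$ identifies the target.

In the second case, let $Q\subseteq V\setminus Z$ contain $u_0$. The fiber over $s$ meets $Q$, and the fibers over $B$ do not. So a path from $s$ to $B$ contains an edge $pp'$ such that the fiber over $p$ meets $Q$ and the fiber over $p'$ does not. The points $(p',i)$ carry all colors and have the same $D$-neighborhood, which meets $Q$. They therefore have the same first $D$-neighbor in $Q$. The core is fragile, and Lemma B.2 applies. ∎

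**Semilinear instances.** It is undecidable whether a two-counter machine halts when started with zero counters (Minsky, 1967). Given a machine with states $1,\dots,q$, let $V(\Gamma)=[q]\times\mathbb R^2$. Let $s$ be the initial configuration, and let $B$ be the set of configurations in the halting state. Increments, decrements and zero tests define a piecewise affine transition map $F$ on $V(\Gamma)\setminus B$. Join $p$ to $F(p)$ whenever they are distinct.

The property "the forward orbit of $p$ meets $B$" has the same truth value at both ends of every edge. Hence $s$ is connected to $B$ exactly when the machine halts.

Take $I=\mathbb R$ and $i_0=0$, so that $V=[q]\times\mathbb R^3$. Place $k_i$, $b_i$ and $e_i$ at $(-1,0,0,i)$, $(-2,0,0,i)$ and $(-3,0,0,i)$. Place $r$ and $z$ at two further rational points. The resulting instance is semilinear and can be computed from the machine. By Lemma B.3, $\mathcal M=\infty$ if the machine halts, and $\mathcal M\le1$ otherwise.

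**Finite instances.** Take $I=[n]$. Given bits $\xi_1,\dots,\xi_m$, let $\Gamma$ have vertex set $\{0,\dots,m\}\times\{0,1\}$, and join $(j-1,b)$ to $(j,b\oplus\xi_j)$ for all $j\in[m]$ and $b\in\{0,1\}$. Then $s=(0,0)$ is connected to $B=\{(m,1)\}$ exactly when the parity of $\xi$ is odd.

The instance has $O(nm)$ points, and each entry of its adjacency matrix is a constant or a literal of $\xi$. Distinguishing circuits would therefore compute parity in polynomial size and constant depth, which is impossible (Furst, Saxe and Sipser, 1984). ∎

**Proof of Proposition 3.6, Part 3.** Let $\Gamma$ be a single edge $sp$, with $B=\emptyset$ and $I=\mathbb N$. Under the lazy rule, Lemma B.3 gives $\mathcal M\le1$. Under the indifferent rule, cases 1–4 of Lemma B.2 apply unchanged, since they do not use fragility. In case 5, every $(p,i)$ may report $u_0$, so $K_P(u_0)=I$. Hence $\mathsf{SLdim}=\infty$. ∎

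### B.4 Proof of Proposition 4.3

For a tree $A$ with no infinite branch, define
$$\operatorname{rk}(\tau)=\sup\{\operatorname{rk}(\tau j)+1:\tau j\in A\}.$$
The ranks of the roots of such trees are unbounded among the countable ordinals. Choose $A$ whose root has rank at least $\alpha$, and consider $G_A$. It has $\mathsf{ULdim}=\infty$ by Appendix B.2.

Let $(L,x)$ be the root of a shattered tree of depth at least $3$. Every root edge carries a set of dimension at least $2$. That set is infinite, because finite subclasses need at most one mistake.

A false positive at $e_i$ is explained only by $i$, whatever the classifier, so $L$ contains no exit. The false negative edge requires that $N[x]\subseteq L$ and that $x$ be positive under some hypothesis. This forces $x=r$, and hence $u_0\in L$.

Let $\sigma\in L\cap A^\uparrow$. Against $\mathcal X\setminus L_{<\sigma}$, only $\sigma$ and its earlier-listed neighbors can report $\sigma$. The point $z$ is not a neighbor of $\sigma$, and apart from its children, $\sigma$ has at most two colored neighbors. Since its edge carries an infinite set, infinitely many children of $\sigma$ are listed before it.

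Let $\operatorname{pos}(\sigma)$ be the order type of $L_{<\sigma}$. We show by induction on $\operatorname{rk}(\tau)$ that $\operatorname{pos}(\sigma)\ge\operatorname{rk}(\tau)$ whenever $\tau\in A$, $\sigma\in L\cap V$ and $\tau\le\sigma$. For each child $\tau j\in A$, choose $i\ge j$ with $\sigma i$ listed before $\sigma$. Then
$$\operatorname{pos}(\sigma)>\operatorname{pos}(\sigma i)\ge\operatorname{rk}(\tau j),$$
which proves the claim. Taking $\sigma=\tau=u_0$ shows that $L$ has order type greater than $\alpha$. ∎

## C Supplementary Materials for Section 5

### C.1 Proof of Theorem 5.1

**Greedy deletion is exact.** Let $P^\star$ attain $g(\mu)$, and put $\theta=1-g(\mu)$. Then $\mu(K_{P^\star}(v))\le\theta$ for every $v$. Let $j$ be the first index such that $\mu(K_{Q_j}(v))\le\theta$ for all $v\in Q_j$. It exists because the last set is empty.

We claim that $P^\star\subseteq Q_j$. Suppose that $\ell<j$ and $P^\star\subseteq Q_\ell$. The point $v$ deleted from $Q_\ell$ has $\mu(K_{Q_\ell}(v))>\theta$. If it belonged to $P^\star$, Lemma 2.2 would give $\mu(K_{P^\star}(v))>\theta$, which is false. So $P^\star\subseteq Q_{\ell+1}$, and the claim follows by induction.

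For $v\notin Q_j$, Lemma 2.2 now gives $K_{Q_j}(v)\subseteq K_{P^\star}(v)$. Thus $Q_j$ attains $g(\mu)$, and so does $P_t$. The computation evaluates $O(|\mathcal X|^2)$ sets $K_Q(v)$, each in polynomial time.

**Mistake analysis.** Each mistake multiplies the total weight by at most $1-\eta/\rho$. A hypothesis with $\tilde h(x_t)=y_t$ belongs to $K_{P_t}(v_t)$ in a mistake round, so it is not penalized. For $\eta\le 1/2$, after $m$ mistakes,
$$(1-\eta)^{\mathsf{OPT}}\le|\mathcal H|\,e^{-\eta m/\rho}.$$
The agnostic bound follows from $-\ln(1-\eta)\le\eta+\eta^2$. In the realizable case with $\eta=1$, the target keeps weight $1$, so $1\le|\mathcal H|e^{-m/\rho}$.

**The dimension bound.** Let $d=\mathsf{ULdim}(\mathcal H)$, and suppose that $g(\mu)<1/(d+1)$ for some $\mu$. Against any classifier, the adversary can announce a mistake that excludes $\mu$-mass at most $g(\mu)$. After $d+1$ announcements, some hypothesis remains. Lemma 2.3 then contradicts Theorem 3.5. Hence $\rho\le d+1$.

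**The degree bound.** We use the biased vote of Ahmadi, Blum and Yang (2023):
$$P=\{v:\mu(\{h:v\in h\})\ge1/(\Delta^++2)\}.$$
If $v\in P$, then no hypothesis containing $v$ lies in $K_P(v)$. If $v\notin P$, then every $h\in K_P(v)$ contains a point of $N^+[v]\setminus P$, so $\mu(K_P(v))\le(\Delta^++1)/(\Delta^++2)$. In both cases, the excluded mass is at least $1/(\Delta^++2)$. ∎

### C.2 Proof of Theorem 5.2

**Part 1.** If $\rho=1$, send any agent with the label opposite to the prediction.

Otherwise, let $\mu$ minimize $g$. Simulate the learner, and in round $t$ announce a mistake at a point $v_t$ with
$$\mu(\mathcal H\setminus K_{P_t}(v_t))\le1/\rho<1.$$
By averaging, some $h$ lies outside $K_{P_t}(v_t)$ in at most $T/\rho$ rounds. In those rounds, send a witness for any member of the nonempty set $K_{P_t}(v_t)$. In all other rounds, send a witness for $h$. The learner repeats the simulated run and errs $T$ times, while $h$ errs at most $T/\rho$ times.

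**Part 2.** For every $\varepsilon'>0$, it is NP-hard to approximate set cover on a universe of size $n$ within a factor $(1-\varepsilon')\ln n$ (Dinur and Steurer, 2014). Let $\mathcal S$ be a family that covers $I=[n]$, with optimum $c$. If $c<4/\varepsilon$, exhaustive search finds an optimal cover in polynomial time. So assume that $c\ge4/\varepsilon$. Then $n\ge4$, and every member of $\mathcal S$ is a proper subset of $I$. Apply Appendix B.1 with the empty core.

We first show that $\mathcal M\le c$. Play $\{a_S\}\cup E$ for the sets $S$ of an optimal cover in turn. By Lemma B.1, a mistake at $a_S$ shows that the target is outside $S$, and we move to the next set. This happens at most $c-1$ times. Any other mistake identifies the target.

Now simulate the assumed learner against the adversary of Lemma B.2, which runs in polynomial time. In each round, record a member of $\mathcal S$ that contains $I\setminus K_{P_t}(v_t)$. One exists because $\mathcal S$ covers $I$. Stop as soon as the recorded sets cover $I$. Until then, the history is realizable by Lemma 2.3. The number of recorded sets is therefore at most
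$$(1-\varepsilon)(c+1)\ln n+1\le(1-\varepsilon/2)\,c\ln n,$$
where the inequality uses $c\ge4/\varepsilon$ and $\ln n\ge1$. This approximates set cover within $(1-\varepsilon/2)\ln n$ in polynomial time, so $\mathsf P=\mathsf{NP}$. ∎
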